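\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{Centred Errors for Sig-DEG:\\ Making the Universality Proof Shorter and Sharper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sig-DEG distils a diffusion model into a recurrent network driven by partial signatures of Brownian motion. Its universality theorem states that, on a grid of mesh $\delta$, some network follows the teacher's trajectory to within $O(\delta\log(1/\delta))$ with high probability. We give a short, self-contained proof. The network is asked to approximate the exact mean of one teacher step plus a multiple of the Brownian increment. The local errors of this rule have mean zero by definition, so its rollout solves the teacher's equation up to a small martingale, and the inequalities of Gr\"onwall and Doob finish the estimate. No Taylor expansion, modulus of continuity or moment bound on the solution is needed. The proof removes the logarithm and applies to every partition, every initial law and every Lipschitz drift. Under the original hypotheses, one further local estimate gives the rate $O(\delta^{3/2})$.
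\end{abstract}

\section{Introduction}

A diffusion model turns noise into data by solving a reverse-time stochastic differential equation (SDE) \citep{song}. Accurate solutions take many small steps, and distillation aims to replace them with a few learned ones. The Sig-DEG model of \citet{ge} does so path by path: at each coarse step, a network reads the current state and a short summary of the Brownian motion that drives the teacher.

The main theoretical result of \citet{ge} is that this model class is universal. Their proof asks the network to imitate a stochastic Taylor scheme. It bounds the Taylor remainder uniformly over compact sets of paths, proves that the scheme is stable, and confines its iterates to a ball. It then constructs a suitable compact set from L\'evy's modulus of continuity and the Arzel\`a--Ascoli theorem. A second stability and confinement argument handles the network.

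However, a universal approximator can imitate any continuous update rule, including one with no closed formula. We use this freedom to choose
\[
 \text{next state}=\E[\,\text{teacher's next state}\mid\text{current state}\,]+\sigma\,\Delta W .
\]
This rule has no bias to estimate. The Lipschitz property alone shows that its local error has size $\delta^{3/2}$. About $1/\delta$ orthogonal errors of that size add up to $\delta$.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the universality theorem in full from Gr\"onwall's inequality, Doob's inequality and the variance of a Wiener integral (Appendix~\ref{app:main}).
\item The same proof gives the rate $\delta$ with an explicit constant, and never differentiates the coefficients (Theorem~\ref{thm:main}).
\item As a supplement, we show that the full partial signature gives the rate $\delta^{3/2}$ under the original hypotheses (Theorem~\ref{thm:high}).
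\end{enumerate}

\section{Related Work}

\subsection{Neural Differential Equation Models}
The plan of first choosing a numerical scheme and then replacing its update by a network comes from the Logsig-RNN of \citet{liao} and from \citet{ge}. We keep that plan and change the scheme. Strong stochastic flow maps \citep{mccallum} and It\^o maps \citep{pan} also learn solution maps from finitely many Brownian features. The convergence result of \citet{mccallum} lets the number of features per step grow. Here that number is fixed and the mesh shrinks.

\subsection{Strong Approximation of SDEs}
The principle behind our proof is due to \citet{milstein}: a scheme with mean-square local order $p$ has global order $p-\frac12$, provided that its local bias has order $p+\frac12$. For additive noise and smooth coefficients, this gives order $1$ for Euler--Maruyama and order $3/2$ for the Taylor scheme \citep{kloeden}. One could therefore approach universality through the classical Euler estimate. Besides a martingale step and a Gr\"onwall step, the proof of that estimate needs a second-order expansion of the drift to control the bias, and moment bounds to control the terms of the expansion. Our choice of scheme removes both. For rough drifts, the Euler error can instead be analysed by stochastic sewing \citep{bdg}, which is a heavier tool.

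The closest argument we know is that of \citet{kruse}. They avoid It\^o--Taylor expansions by evaluating the drift at random times, which makes the quadrature error a martingale. Their scheme takes auxiliary random inputs that Sig-DEG does not receive, and their analysis uses moment and H\"older bounds on the solution. Controlling a global error by partial sums of local errors is the Spijker-norm method used there and in \citet{beyn}. Conditional expectations as benchmark approximations go back to \citet{clark}. Our contribution is to observe that, in a universality proof, the bias can be set to zero by definition.

\section{Preliminaries}

\subsection{Diffusion Model}
The sampler runs from physical time $T$ down to $\varepsilon$. We use the reversed clock, so that time increases from $0$ to $\tau=T-\varepsilon$ and the teacher solves
\begin{equation}\label{eq:sde}
 Y_t=\xi+\int_0^t\mu(s,Y_s)\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,\tau].
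\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $\xi$ is independent of $W$, and $\sigma$ is scalar and deterministic. \citet{ge} take $\xi$ Gaussian and $\mu(t,y)=A(t)y+g(t,y)$, under three hypotheses.
\begin{enumerate}
\item[(H1)] $\sigma$ and $A$ are of class $C^2$ on $[0,\tau]$.
\item[(H2)] $g$ lies in $C^{2,0}\cap C^{1,2}\cap C^{0,3}$.
\item[(H3)] Uniformly in $t$, the functions $\nabla g,\nabla^2g$ are $O(1)$, the functions $g,\nabla^3g,\partial_tg,\partial_t\nabla g$ are $O(1+|y|)$, and $\partial_t^2g,\partial_t\nabla^2g$ are bounded by a polynomial in $|y|$.
\end{enumerate}
For universality we need only the following consequence, which holds because $A$, $\nabla g$, $\sigma$ and $\sigma'$ are bounded.
\begin{enumerate}
\item[(L)] $\mu$ is continuous, and there is $L>0$ such that, for all $s,t,y,z$,
\[
 |\mu(t,y)-\mu(t,z)|\le L|y-z|,\qquad |\sigma_t|\le L,\qquad |\sigma_t-\sigma_s|\le L|t-s|.
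\]
\end{enumerate}

\subsection{Stability of SDEs with Additive Noise}
Assume (L), put $\Lambda=e^{L\tau}$, and write $\|\cdot\|_p$ for the $L^p(\P)$ norm. On an interval $[a,b]\subset[0,\tau]$, we say that a bounded measurable path $x$ has \emph{forcing} $u$ if
\[
 x_t=u_t+\int_a^t\mu(s,x_s)\,ds,\qquad t\in[a,b].
\]
By Picard iteration, every continuous $u$ is the forcing of a continuous path. If $x,\tilde x$ have forcings $u,\tilde u$, possibly with jumps, then $|x_t-\tilde x_t|\le\sup|u-\tilde u|+L\int_a^t|x_s-\tilde x_s|\,ds$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
 \sup|x-\tilde x|\le\Lambda\sup|u-\tilde u|.
\end{equation}
We also use Doob's inequality and the It\^o isometry. For an $\R^d$-valued martingale $M$ (continuous or in discrete time), $p>1$, and a deterministic scalar $f\in L^2[a,b]$, they read
\begin{equation}\label{eq:doob}
 \Big\|\sup_{t\le b}|M_t|\Big\|_p\le\frac{p}{p-1}\|M_b\|_p,
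 \qquad
 \Big\|\int_a^bf_s\,dW_s\Big\|_2^2=d\int_a^bf_s^2\,ds .
\end{equation}

\section{Universality of Sig-DEG}

Throughout, $D_c=\{0=t_0<\dots<t_n=\tau\}$ is a partition with steps $h_i=t_{i+1}-t_i$ and mesh $\delta=\max_ih_i$.

\subsection{Sig-DEG Model}
The partial signature of $W$ on the $i$th interval is $P_i=(h_i,\Delta W_i,J_i)\in\R^{1+2d}$, where
\[
 \Delta W_i=W_{t_{i+1}}-W_{t_i},\qquad J_i=\int_{t_i}^{t_{i+1}}(W_s-W_{t_i})\,ds .
\]

\begin{definition}[Sig-DEG rollout]
Let $(N_\theta)$ be a class of networks that approximates every continuous map $\R^d\times[0,\tau]\times\R^{1+2d}\to\R^d$ uniformly on compact sets. The rollout with parameter $\theta$ is
\[
 Z^\theta_0=\xi,\qquad Z^\theta_{i+1}=Z^\theta_i+N_\theta(Z^\theta_i,t_i,P_i).
\]
\end{definition}
\citet{ge} feed the network the physical time $T-t_i$. This relabelling does not affect the approximation property.

\begin{theorem}[Universality of Sig-DEG]\label{thm:main}
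Assume (L), let $\xi$ have any law, and put $K=6\Lambda L(1+2\Lambda L)\sqrt{d\tau}$. For every $\vartheta\in(0,1)$ and every partition $D_c$, there is a parameter $\theta$ such that
\[
 \P\Big(\max_{0\le i\le n}|Y_{t_i}-Z^\theta_i|\le K\vartheta^{-1/2}\,\delta\Big)\ge1-\vartheta .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
The precise theorem of \citet[Appendix~B]{ge} assumes (H1)--(H3) and a Gaussian $\xi$. It gives the same conclusion with the bound $C_\vartheta\,\delta\log(eT/\delta)$ for $\delta\le\delta_\vartheta$, where $C_\vartheta$ and $\delta_\vartheta$ do not depend on the partition. Since $\log(eT/\delta)\ge1$, it follows from Theorem~\ref{thm:main} with $C_\vartheta=K\vartheta^{-1/2}$ and $\delta_\vartheta=\tau$. Theorem~\ref{thm:main} also covers drifts given by feedforward ReLU networks, which generally violate (H2).
\end{remark}

\subsection{High-Order Approximation}
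The scheme behind Theorem~\ref{thm:main} ignores $J_i$. For smooth coefficients, using this coordinate improves the bound by half an order.

\begin{theorem}[Order $3/2$]\label{thm:high}
Assume (H1)--(H3) and $\E|\xi|^2<\infty$. There is a constant $K'$ such that, for every $\vartheta\in(0,1)$ and every partition $D_c$, some parameter $\theta$ satisfies
\[
 \P\Big(\max_{0\le i\le n}|Y_{t_i}-Z^\theta_i|\le K'\vartheta^{-1/2}\,\delta^{3/2}\Big)\ge1-\vartheta .
\]
\end{theorem}
This matches the classical mean-square order of the explicit Taylor scheme, which \citet{ge} establish separately. The proof, in Appendix~\ref{app:high}, does not use that result.

\section{Conclusion}
Universality of Sig-DEG follows from one Lipschitz estimate and a maximal inequality, once the reference scheme is given the teacher's exact one-step mean. Smoothness of the drift and the second level of the signature enter only when we go beyond order one.

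\paragraph{Limitations \& Future Work.}
As in the original theorem, the network depends on the partition and on $\vartheta$, and nothing is claimed about its size or its training. The reference scheme is a device for the proof, since its mean is rarely available in closed form. The estimate \eqref{eq:gronwall} relies on additive noise, so state-dependent noise would need a different stability argument.

\appendix

\section{Proof of Universality}\label{app:main}

Assume (L) and fix the partition. Let $X^{i,y}$ be the teacher restarted from $y$ at time $t_i$, that is, the path on $[t_i,t_{i+1}]$ with forcing $y+\int_{t_i}^t\sigma_s\,dW_s$. By \eqref{eq:gronwall}, it is $\Lambda$-Lipschitz in $y$ and is a measurable function of $y$ and the increments of $W$ on that interval.

A \emph{scheme} is a family of continuous maps $F_i:\R^d\times\R^{1+2d}\to\R^d$, $0\le i<n$. Its rollout and its local errors are
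\[
 \hat Y_0=\xi,\qquad \hat Y_{i+1}=\hat Y_i+F_i(\hat Y_i,P_i),
 \qquad
 R_i(y)=X^{i,y}_{t_{i+1}}-y-F_i(y,P_i).
\]
The scheme is \emph{centred} if $\E R_i(y)=0$ for all $i$ and $y$.

\begin{lemma}[Local error]\label{lem:local}
The formula
\begin{equation}\label{eq:scheme}
 F_i\big(y,(h,w,j)\big)=\E X^{i,y}_{t_{i+1}}-y+\sigma_{t_i}w
\end{equation}
defines a centred scheme, and $\|R_i(y)\|_2\le c\,h_i^{3/2}$ for all $y$, where $c=L(1+2\Lambda L)\sqrt d$.
\end{lemma}

\begin{proof}
Write $X=X^{i,y}$, and let $x$ be the deterministic path on $[t_i,t_{i+1}]$ with constant forcing $y$. By \eqref{eq:gronwall} and \eqref{eq:doob},
\[
 \big\|\sup|X-x|\big\|_2\le2\Lambda L\sqrt{d\,h_i}.
\]
So the mean in \eqref{eq:scheme} exists. It is $\Lambda$-Lipschitz in $y$, which makes $F_i$ continuous. Subtracting the equations for $X$ and $x$ gives
\[
 X_{t_{i+1}}-\sigma_{t_i}\Delta W_i
 =x_{t_{i+1}}
 +\underbrace{\int_{t_i}^{t_{i+1}}\big[\mu(s,X_s)-\mu(s,x_s)\big]\,ds}_{D}
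 +\underbrace{\int_{t_i}^{t_{i+1}}(\sigma_s-\sigma_{t_i})\,dW_s}_{Q}.
\]
By definition, $R_i(y)$ is the left side minus its mean. Hence $R_i(y)=D+Q-\E[D+Q]$. Centring does not increase the $L^2$ norm, so
\[
 \|R_i(y)\|_2\le\|D\|_2+\|Q\|_2\le Lh_i\cdot2\Lambda L\sqrt{d\,h_i}+Lh_i\sqrt{d\,h_i}=c\,h_i^{3/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Global error]\label{lem:global}
For any centred scheme whose variances $v_i(y)=\E|R_i(y)|^2$ are bounded in $y$,
\[
 \E\max_i|Y_{t_i}-\hat Y_i|^2\le4\Lambda^2\sum_{i<n}\E\,v_i(\hat Y_i).
\]
\end{lemma}

\begin{proof}
The state $\hat Y_i$ is determined by $\xi$ and $W|_{[0,t_i]}$, and the later increments of $W$ are independent of these. By Fubini's theorem, $M_k=\sum_{i<k}R_i(\hat Y_i)$ is therefore a square-integrable martingale, with $\E|M_n|^2=\sum_{i<n}\E\,v_i(\hat Y_i)$.

Set $V_t=X^{i,\hat Y_i}_t$ for $t\in[t_i,t_{i+1})$, and $V_\tau=\hat Y_n$. Then $V_{t_i}=\hat Y_i$. The path $V$ follows the teacher's equation between grid points and jumps by $-R_i(\hat Y_i)$ at $t_{i+1}$. Thus, with $k(t)=\max\{k:t_k\le t\}$,
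\[
 V_t=\xi+\int_0^t\sigma_s\,dW_s-M_{k(t)}+\int_0^t\mu(s,V_s)\,ds .
\]
The forcings of $Y$ and $V$ differ by $M_{k(t)}$, so \eqref{eq:gronwall} gives $\max_i|Y_{t_i}-\hat Y_i|\le\Lambda\max_k|M_k|$. Now apply Doob's inequality with $p=2$.
\end{proof}

The network is chosen after the partition, so the last step needs only continuity.

\begin{lemma}[From a scheme to a network]\label{lem:net}
Suppose that a scheme satisfies $\big\|\max_i|Y_{t_i}-\hat Y_i|\big\|_2\le a$, where $a>0$. Then for every $\vartheta\in(0,1)$ there is $\theta$ with $\P\big(\max_i|Y_{t_i}-Z_i^\theta|\le3a\vartheta^{-1/2}\big)\ge1-\vartheta$.
\end{lemma}

\begin{proof}
Interpolate linearly in $t$ to obtain a continuous $F$ with $F(y,t_i,p)=F_i(y,p)$ for $i<n$. Choose $\theta_m$ so that $|N_{\theta_m}-F|\le1/m$ wherever $|y|,|p|\le m$. Fix an outcome. If $Z_i^{\theta_m}\to\hat Y_i$ as $m\to\infty$, then $(Z_i^{\theta_m},t_i,P_i)$ lies in this region for all large $m$, and continuity of $F_i$ gives $Z_{i+1}^{\theta_m}\to\hat Y_{i+1}$. Both rollouts start at $\xi$, so by induction $\max_i|Z_i^{\theta_m}-\hat Y_i|\to0$ pointwise, hence in probability.

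Take $m$ so large that this maximum exceeds $a$ with probability at most $\vartheta/2$. By Chebyshev's inequality, $\max_i|Y_{t_i}-\hat Y_i|$ exceeds $2a\vartheta^{-1/2}$ with probability at most $\vartheta/4$. The triangle inequality gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For the scheme \eqref{eq:scheme}, Lemmas~\ref{lem:local} and~\ref{lem:global} give
\[
 \E\max_i|Y_{t_i}-\hat Y_i|^2\le4\Lambda^2c^2\sum_{i<n}h_i^3\le4\Lambda^2c^2\tau\,\delta^2 .
\]
Apply Lemma~\ref{lem:net} with $a=2\Lambda c\sqrt\tau\,\delta$, for which $3a=K\delta$.
\end{proof}

\section{Proof of the High-Order Bound}\label{app:high}

Only the local estimate changes. Below, $C$ denotes constants that do not depend on $i$, $y$ or the partition.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:high}}]
Put $B=\nabla\mu(t_i,y)$, which is bounded and continuous in $y$. Add to \eqref{eq:scheme} the two remaining random terms of the Taylor scheme:
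\[
 \tilde F_i\big(y,(h,w,j)\big)=F_i\big(y,(h,w,j)\big)+\sigma_{t_i}Bj+\sigma'_{t_i}(hw-j).
\]
Let $\tilde Y_i$ and $\tilde R_i$ be the rollout and local errors of $\tilde F$. Both $J_i=\int_{t_i}^{t_{i+1}}(t_{i+1}-s)\,dW_s$ and $h_i\Delta W_i-J_i=\int_{t_i}^{t_{i+1}}(s-t_i)\,dW_s$ have mean zero and $L^2$ norm at most $Ch_i^{3/2}$. So $\tilde F$ is a centred scheme with $\|\tilde R_i(y)\|_2\le Ch_i^{3/2}$, and Lemma~\ref{lem:global} gives $\|Y_{t_i}-\tilde Y_i\|_2\le C$. Comparing $Y$ with the path of zero forcing, \eqref{eq:gronwall} and \eqref{eq:doob} give $\|Y_{t_i}\|_2\le C$. Hence
\begin{equation}\label{eq:moment}
 \|\tilde Y_i\|_2\le C .
\end{equation}

We now sharpen the local bound. Keep the notation of Lemma~\ref{lem:local}, and set $U=X-x$ and $B_s=\int_0^1\nabla\mu(s,x_s+rU_s)\,dr$, so that $\mu(s,X_s)-\mu(s,x_s)=B_sU_s$. Then $\tilde R_i(y)=\tilde D+\tilde Q-\E[\tilde D+\tilde Q]$, where
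\begin{align*}
 \tilde D&=\int_{t_i}^{t_{i+1}}(B_s-B)U_s\,ds+B\int_{t_i}^{t_{i+1}}\big[U_s-\sigma_{t_i}(W_s-W_{t_i})\big]\,ds,\\
 \tilde Q&=\int_{t_i}^{t_{i+1}}\big[\sigma_s-\sigma_{t_i}-\sigma'_{t_i}(s-t_i)\big]\,dW_s .
\end{align*}
By (H1), $\|\tilde Q\|_2\le Ch_i^{5/2}$. The square bracket in $\tilde D$ is $D+Q$ with upper limit $s$ in place of $t_{i+1}$, so its $L^2$ norm is at most $c\,h_i^{3/2}$.

It remains to bound $(B_s-B)U_s$. The constant path $y$ has forcing $y-\int_{t_i}^t\mu(s,y)\,ds$, so \eqref{eq:gronwall} gives $|x_s-y|\le Ch_i(1+|y|)$. By (H1) and (H3), $\nabla^2\mu$ is bounded and $|\partial_t\nabla\mu(t,y)|\le C(1+|y|)$. Therefore
\[
 |B_s-B|\le C\big(|U_s|+h_i(1+|y|)\big).
\]
Also $\|U_s\|_4\le Ch_i^{1/2}$, by \eqref{eq:gronwall}, Doob's inequality with $p=4$ and the fourth moment of a Gaussian. Thus $\|(B_s-B)U_s\|_2\le Ch_i(1+|y|)$. Collecting the three bounds and using $h_i\le\tau$,
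\[
 \|\tilde R_i(y)\|_2\le C(1+|y|)\,h_i^2 .
\]
Lemma~\ref{lem:global} and \eqref{eq:moment} now give $\E\max_i|Y_{t_i}-\tilde Y_i|^2\le C\sum_{i<n}h_i^4\le C\tau\delta^3$, and Lemma~\ref{lem:net} completes the proof.
\end{proof}

\end{document}
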